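# Exact Local Power for Penalized Estimating Equations When the Covariance Cannot Be Learned Consistently

Claude

*Autonomous unpublished manuscript*

*Abstract:* We test a linear hypothesis in a sparse conditional mean model with an unknown, covariate-dependent covariance. Cross-fitted weighting is known to give oracle power when the covariance is estimated consistently. We determine the best attainable power without that assumption. For a prior on smooth symmetric error distributions, with no structure imposed on the covariance function, the optimal noncentrality is the oracle formula evaluated at the posterior mean of the covariance. This holds whenever the learning curve has no jump at the sample size. A cross-fitted Wald statistic attains this noncentrality, and no test that is valid conditionally on the design exceeds the corresponding power. Consequently, cross-fitted Wald tests form an asymptotically complete class for one-sided testing under such errors. We also obtain oracle efficiency with $o(\sqrt n)$ active coefficients, and show that the condition $\log p=o(n)$ for adapting to a sparse covariance is sharp.

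## 1 Introduction

Weighting by the inverse conditional covariance makes inference on a regression mean efficient. With many covariates, however, the data may determine this covariance only in part. The classical efficiency bound can then be out of reach, and it does not say how much power remains available.

We observe $Y_i\in\mathbb R^l$ and $X_i\in\mathbb R^{p\times l}$, $i\in[n]$, satisfying
$$
Y_i=g(X_i^\top\beta_0)+\epsilon_i,\qquad \mathbb E(\epsilon_i\mid X_i)=0,\qquad \operatorname{Cov}(\epsilon_i\mid X_i)=\Sigma(X_i),\tag{1.1}
$$
where the known link $g$ acts componentwise. The hypothesis is
$$
H_0:\mathbf C\beta_0=t.\tag{1.2}
$$
The matrix $\mathbf C$ has $r$ rows and involves only a set $\mathcal M$ of $m$ coefficients. The other nonzero coefficients form an unknown set $\mathcal S$ of size $s$.

In fixed dimension, Chamberlain (1987) found the efficiency bound for (1.1). Carroll (1982) and Robinson (1987) attained it in linear models with consistent nonparametric variance estimates. Wang et al. (2012) penalized the estimating equations of Liang and Zeger (1986), and Shi et al. (2019) developed partially penalized tests.

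The closest work is Zhou and Zhang (2026a). Their Theorem 2 gives a cross-fitted estimator the oracle variance when $s+m=o(n^{1/3})$ and $\Sigma$ is a Hölder function of a recoverable set of covariates. Their Theorem 3 shows that its Wald test is at least as powerful as one using a working covariance. The revised version (Zhou and Zhang, 2026b) allows any uniformly consistent learner.

Results for inconsistent weights usually assume convergence to a deterministic limit (Romano and Wolf, 2017; Zhou and Zhang, 2026b) or optimize within a chosen class of weights (Young and Shah, 2024). Klaassen (1987) showed that efficient estimation requires consistent estimation of the influence function, and Ritov and Bickel (1990) gave unattainable information bounds. These results do not identify the bound that replaces Chamberlain's when $\Sigma$ is partly learnable.

Theorem 2 below identifies this bound and attains it. It removes the consistency requirement of Zhou and Zhang, and it extends their power comparison from working-covariance tests to all valid tests. Validity here means asymptotic level conditionally on the design, for independent mean-zero errors that may be skewed. Power in the partly learnable case is evaluated at symmetric errors, including Gaussian errors with any well-conditioned covariance function.

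## 2 Model setup

### 2.1 Estimating equations

Put $J=\mathcal M\cup\mathcal S$ and $d=s+m$. Let $X_{iJ}$ contain the rows of $X_i$ in $J$. We identify vectors supported on $J$ with elements of $\mathbb R^d$. The norm $\|\cdot\|$ is Euclidean or Frobenius. The expectation $\mathbb E_X$ integrates over a fresh covariate only, and $\|S\|_2^2=\mathbb E_X\|S(X)\|^2$. Assumptions are listed in Appendix A.

A *working covariance* is a measurable function $S(x)$ whose values are symmetric matrices with eigenvalues in $[1/c_0,c_0]$. With $G(x)=x_J\operatorname{diag}\{\dot g(x^\top\beta_0)\}$, define
$$
V(S)=\mathbb E_X[GS^{-1}G^\top],\qquad a_S=\mathbf CV(S)^{-1}GS^{-1},\qquad \Omega(S,\Sigma)=\mathbb E_X[a_S\Sigma a_S^\top].
$$
Thus $\Omega(S,\Sigma)$ is the sandwich variance. Write $\Omega(S)=\Omega(S,S)=\mathbf CV(S)^{-1}\mathbf C^\top$. The oracle variance is $\Omega(\Sigma)$, and the Gauss–Markov inequality gives $\Omega(S,\Sigma)\succeq\Omega(\Sigma)$.

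Let $I$ index $b$ observations. Suppose that the other observations supply a working covariance $S$ and a penalized pilot $\check\beta$, supported on a selected set $\check J\supseteq\mathcal M$. Set
$$
\check\epsilon_i=Y_i-g(X_i^\top\check\beta),\qquad \check G_i=X_{i\check J}\operatorname{diag}\{\dot g(X_i^\top\check\beta)\},\qquad \hat V=\frac1b\sum_{i\in I}\check G_iS(X_i)^{-1}\check G_i^\top .
$$
One scoring step for the weighted equations gives $\hat\beta_{\check J^c}=0$ and
$$
\hat\beta_{\check J}=\check\beta_{\check J}+\hat V^{-1}\frac1b\sum_{i\in I}\check G_iS(X_i)^{-1}\check\epsilon_i,\qquad \hat\Omega=\frac1b\sum_{i\in I}\hat a_i\check\epsilon_i\check\epsilon_i^\top\hat a_i^\top,\tag{2.1}
$$
where $\hat a_i=\mathbf C\hat V^{-1}\check G_iS(X_i)^{-1}$. Inverses of singular matrices are set to zero.

The parameter set is $\mathcal B_n=\{\beta:\beta_{J^c}=0,\ \min_{j\in\mathcal S}|\beta_j|\ge\theta_n\}$. Assumption (A3) asks the pilot to recover $J$ with estimation error $o_P(n^{-1/4})$. The following standard construction is one way to meet it.

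**Proposition 1.** *Assume (A1) and (A2). Let the entries of $X_i$ be bounded, and let its first column be uniformly sub-Gaussian with second-moment matrix bounded below. If $d\log p=o(n)$ and $\theta_n\gg\sqrt{d\log (2p)/n}$, then a thresholded lasso followed by refitting satisfies (A3).*

### 2.2 Valid tests

Let $\mathcal E_n(c)$ consist of all laws of independent, not necessarily identically distributed, errors with
$$
\mathbb E\epsilon_i=0,\qquad \operatorname{Cov}(\epsilon_i)\succeq I_l/c,\qquad n^{-1}\textstyle\sum_i\mathbb E\|\epsilon_i\|^8\le c.
$$

**Definition 1.** Tests $\phi_n$ are *valid at level $\alpha$* if there are sets $\mathcal X_n$ of designs, with probability tending to one, such that for every $c$,
$$
\limsup_n\ \sup\ \mathbb E(\phi_n\mid X_1,\dots,X_n)\le\alpha .
$$
The supremum is over designs in $\mathcal X_n$, parameters in $\mathcal B_n$ satisfying (1.2), and error laws in $\mathcal E_n(c)$.

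This is the usual fixed-design form of the guarantee for sandwich tests.

## 3 Cross-fitted estimation with a partly learnable covariance function

### 3.1 Covariance function

Let $\pi_n$ be a prior on the conditional error density $f(e\mid x)$, and let $\Sigma_f$ be the covariance function of $f$. Given $f$, the pairs $(X_i,\epsilon_i)$, $i\ge1$, are i.i.d. The prior specifies how power is averaged and plays no role in validity. Define
$$
\bar\Sigma_I(x)=\mathbb E\{\Sigma_f(x)\mid (X_i,\epsilon_i)_{i\in I}\},\qquad \bar\Sigma_N=\bar\Sigma_{[N]},\qquad \rho_N=\mathbb E\|\bar\Sigma_N-\Sigma_f\|_2^2 .
$$
The *learning curve* $\rho_N$ is bounded and nonincreasing in $N$. It depends on $n$ through the model and the prior.

We do not require $\rho_n\to0$. Assumption (A5) only excludes a jump at $n$. By Helly's selection theorem, along a subsequence it holds at sample size $\lfloor yn\rfloor$ for all but countably many $y>0$.

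### 3.2 Algorithm and plug-in learner

A *learner* is any measurable map from a list of pairs $(X_i,\check\epsilon_i)$ to a working covariance. If its output does not converge, the fold statistics can remain dependent, which invalidates the usual calibration (Fava, 2026; He and Yan, 2026).

We therefore check an empirical form of the identity of Stein (1972) before combining folds. Checking before use is in the spirit of Dwork and Lei (2009). Averaging over subsamples to gain stability is in the spirit of Soloff et al. (2024).

**Algorithm 1 (calibrated Wald statistic).** Fix $K\ge3$. Put $b=\lfloor n/(K+1)\rfloor$, $\tau=\frac12(\log K)^{-1/4}$ and $\kappa=(1-\tau)K$.

1. Form consecutive folds $I_0,\dots,I_K$ of size $b$. Compute the pilot on $I_0$.
2. For $A\subseteq[K]$, train the learner on $I_0$ and the folds in $A$, obtaining $\hat\Sigma_A$. For $k\notin A$, apply (2.1) on $I_k$ with $S=\hat\Sigma_A$, and set $Z_k(A)=\sqrt b\,\hat\Omega^{-1/2}(\mathbf C\hat\beta-t)$.
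3. Put $T(A)=\kappa^{-1/2}\sum_{k\in A}Z_k(A\setminus k)$, $T_k(A)=T(A)-T(A\setminus k)$ and
$$
D(A)=\frac1K+\Big\|\frac1{\sqrt\kappa}\sum_{k\in A}Z_k(A\setminus k)T_k(A)^\top-I_r\Big\|+\frac1{\sqrt\kappa}\sum_{k\in A}\|Z_k(A\setminus k)\|\,\|T_k(A)\|^2 .
$$
4. Let $\mathbf A$ contain each $k\in[K]$ independently with probability $1-\tau$. Compute $q=\mathbb E_{\mathbf A}D(\mathbf A)$ and $\psi(q)=\min\{1,(-10\log q/\log K-1)_+\}$.
5. With probability $\psi(q)$, draw $\mathbf A$ and return $T^*=T(\mathbf A)$. Otherwise return $T^*=K^{-1/2}\sum_kZ_k(\emptyset)$.

Note that $\psi(q)=1$ for $q\le K^{-1/5}$ and $\psi(q)=0$ for $q\ge K^{-1/10}$.

The optimal learner is a plug-in posterior mean. Let $\check\Sigma_I$ be $\bar\Sigma_I$ evaluated at the residuals in place of the errors. Let $I_A(u)$ consist of $I_0$ and the first $\lfloor u|A|b\rfloor$ observations from the folds in $A$. Set $\hat\Sigma_\emptyset=I_l$, and otherwise
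$$
\hat\Sigma_A=\frac1\tau\int_{1-\tau}^1\check\Sigma_{I_A(u)}\,du.\tag{3.1}
$$
Averaging posterior predictions over sample sizes is a device from Yang and Barron (1999). Here it controls the effect of using residuals.

## 4 Asymptotic normality and Wald test

### 4.1 Efficiency with a consistent learner

We first treat the regime of Zhou and Zhang, where two folds suffice and the argument is a standard cross-fitting one (Chernozhukov et al., 2018). Let $\hat\beta$ average the estimators (2.1) from the two halves of the sample, each using a pilot and a covariance estimate from the other half.

**Theorem 1.** *Assume (A1)–(A3) and $\beta_0\in\mathcal B_n$. Let the observations be i.i.d., with $\Sigma$ a working covariance and $\mathbb E(\|\epsilon_i\|^8\mid X_i)$ bounded. Suppose $\|\hat\Sigma-\Sigma\|_2=o_P(1)$ on each half. Then $P(\hat\beta_{J^c}=0)\to1$, $\|\hat\beta-\beta_0\|=O_P(\sqrt{d/n})$, both sandwich estimates equal $\Omega(\Sigma)+o_P(1)$, and*
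$$
\sqrt n\,\Omega(\Sigma)^{-1/2}\mathbf C(\hat\beta-\beta_0)\xrightarrow{d}N(0,I_r).
$$
*Such a learner exists if $\Sigma$ lies in a known class whose log covering number in the supremum norm is $o(n)$ at each fixed radius.*

Here $s+m=o(\sqrt n)$. A Hölder ball of functions of a bounded number of unknown, bounded covariates has log covering number $O(\log p)$. For this class $\log p=o(n)$ suffices, and the active covariates need not be recoverable.

### 4.2 Test statistic and its exact power

Write $d_{\rm BL}$ for the bounded Lipschitz distance between laws. Let $Z\sim N(0,I_r)$ be independent of all other variables, and put $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Proposition 2.** *Assume (A1)–(A3). There are numbers $\eta_K\to0$ and, for each $K$, sets of designs with probability tending to one, such that for every $c$,*
$$
\limsup_n\sup d_{\rm BL}(T^*,Z)\le\eta_K .
$$
*The law of $T^*$ is conditional on the design. The supremum is over these designs, all learners, all null parameters in $\mathcal B_n$, and $\mathcal E_n(c)$.*

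By a diagonal argument, the tests with rejection regions $\|T^*\|^2>\chi^2_{r,1-\alpha}$ and, for $r=1$, $T^*>z_\alpha$ are valid when $K=K_n\to\infty$ slowly enough.

Consider the local alternatives
$$
H_{1,n}:\quad \mathbf C\beta_0=t+h/\sqrt n,\qquad \beta_{0,J^c}=0,\qquad \min_{j\in\mathcal S}|\beta_{0j}|\ge2\theta_n,
$$
with $h$ bounded. Define
$$
\bar\Omega_n=\mathbf C\big(\mathbb E_X[G\bar\Sigma_n^{-1}G^\top]\big)^{-1}\mathbf C^\top,\qquad \bar\delta_n=h^\top\bar\Omega_n^{-1}h .
$$

**Theorem 2 (Exact power).** *Assume (A1)–(A5) and $H_{1,n}$, and let $f\sim\pi_n$.*

*(i) With the learner (3.1),*
$$
\lim_{K\to\infty}\limsup_n d_{\rm BL}\big(T^*,\,Z+\bar\Omega_n^{-1/2}h\big)=0 .
$$
*(ii) Every sequence of tests that is valid at level $\alpha$ satisfies*
$$
\mathbb E\phi_n\le\mathbb E\,\Phi\big(\bar\delta_n^{1/2}-z_\alpha\big)+o(1).\tag{4.1}
$$
*This includes tests that know $J$ and $\pi_n$.*

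Let $K_n\to\infty$ slowly. Then $\|T^*\|^2$ is asymptotically a mixture of $\chi^2_r(\bar\delta_n)$ laws. For $r=1$ and $h>0$, the valid test $T^*>z_\alpha$ attains (4.1), so the bound is the exact power envelope.

**Remark 1.** For any prespecified working covariance $S$, Lemma 4(iii) and the Gauss–Markov inequality give
$$
h^\top\Omega(S,\Sigma_f)^{-1}h-o_P(1)\le\bar\delta_n\le h^\top\Omega(\Sigma_f)^{-1}h+o_P(1).
$$
The first inequality is the power improvement of Zhou and Zhang (2026a), now without consistency. The second is an asymptotic equality when $\rho_n\to0$.

The next result involves neither a prior nor (A5).

**Theorem 3 (Complete class).** *Assume (A1)–(A3) and $H_{1,n}$ with $r=1$ and $h>0$. Fix $\varepsilon\in(0,1/2)$. Let $\mathcal F_n$ be finite sets, of arbitrary size, of densities satisfying (A4). Let $\phi_n$ be valid at level $\alpha$ and use the first $\lfloor(1-\varepsilon)n\rfloor$ observations.*

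*Then there is a random choice of $N\le n$, $K$ and a learner, made independently of the data, with the following properties. The test $T^*>z_\alpha$ on the first $N$ observations is valid at level $\alpha+\varepsilon$. For large $n$, its power is at least $\mathbb E_f\phi_n-\varepsilon$ simultaneously for all $f\in\mathcal F_n$.*

**Remark 2.** Algorithm 1 is meant to establish attainability. It uses of order $K2^K$ fits, and our error bounds decrease slowly in $K$. We do not claim the formula in Theorem 2 for priors on skewed errors.

### 4.3 Two examples

Take $Y_i=\beta_{01}+\epsilon_i$ with Gaussian errors, $s=0$ and $\mathbf C\beta_0=\beta_{01}$. The pilot is a sample mean, and $\bar\delta_n=h^2\mathbb E_X[1/\bar\Sigma_n(X)]$. Details are in Section C.7.

**Example 1 (a sharp threshold).** Apart from the intercept, let there be $p$ independent covariates, uniform on $[-1,1]$. Let $\Sigma(x)=1+ax_{j^*}$, where $0<a<1$ and $j^*$ is uniform on $[p]$. Write $\mathcal I(a)$ for the mutual information between the active covariate and the error. Then (A5) holds in both cases below, and
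$$
\bar\delta_n\xrightarrow{P}
\begin{cases}
h^2\operatorname{artanh}(a)/a,&\text{if }\lim n^{-1}\log p<\mathcal I(a),\\
h^2,&\text{if }\lim n^{-1}\log p>\mathcal I(a).
\end{cases}
$$
Below the threshold, oracle power is attained. Above it, no valid test has greater average power than the unweighted test. Since $\mathcal I(a)\to0$ as $a\to0$, the condition $\log p=o(n)$ following Theorem 1 cannot be relaxed over a Hölder ball by any valid test.

**Example 2 (partial learning).** Let a covariate assign observations uniformly to $M_n$ groups, with $n/M_n\to\mu\in(0,\infty)$. Let the group variances be i.i.d. copies of a nondegenerate $\sigma^2\in[1/c_0,c_0]$. This is a version of the problem of Neyman and Scott (1948); see also Carroll and Cline (1988). Then (A5) holds and
$$
\bar\delta_n\xrightarrow{P}h^2\,\mathbb E\Big[\frac1{\mathbb E(\sigma^2\mid N,e_1,\dots,e_N)}\Big],
$$
where $N\sim\text{Poisson}(\mu)$ and the $e_j$ are independent centered Gaussians with variance $\sigma^2$. The limit lies strictly between the unweighted and oracle values. It increases strictly with $\mu$, so posterior-mean weights trained on half the sample lose power to first order.

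# Appendix

## A Assumptions

The constants $c_0,c_1$ and the integers $l,r$ are fixed. Everything else may depend on $n$.

**(A1)** We have $1/c_0\le\dot g\le c_0$ and $|\ddot g|\le c_0$. The $r$ singular values of $\mathbf C$ lie in $[1/c_0,c_0]$.

**(A2)** The $X_i$ are i.i.d. and $d=o(\sqrt n)$. For unit $v\in\mathbb R^d$, $\mathbb E\exp(\|X_{iJ}^\top v\|^2/c_0)\le2$ and $\mathbb E\|X_{iJ}^\top v\|^2\ge1/c_0$.

**(A3)** We have $\sqrt n\,\theta_n\to\infty$. For each $\varepsilon>0$ there are sets of designs, with probability tending to one, on which the pilot from the first $b$ observations satisfies $P(\check J=J)\to1$ and $\|\check\beta-\beta_0\|=o_P(n^{-1/4})$. For each $c$, this is uniform over these designs, $\varepsilon n\le b\le n$, $\beta_0\in\mathcal B_n$ and $\mathcal E_n(c)$.

**(A4)** Each density $f$ is even in $e$, and $\Sigma_f$ is a working covariance. Also,
$$
f(e\mid x)\le c_1\exp(-\|e\|/c_1),\qquad \|\nabla_e\log f(e\mid x)\|\le c_1(1+\|e\|),
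$$
and $f(e\mid x)\ge1/c_1$ for $\|e\|\le1$. The map $(f,e,x)\mapsto f(e\mid x)$ is measurable.

**(A5)** $\lim_{\gamma\downarrow0}\limsup_n(\rho_{\lfloor(1-\gamma)n\rfloor}-\rho_{n+1})=0$.

If the linear predictors lie in a known compact interval, a link such as the logistic can be redefined outside that interval to satisfy (A1).

## B Useful facts

We write $\lesssim$ for inequality up to a constant.

**Lemma 1.** *Fix $\varepsilon>0$. With probability tending to one, every block $I$ of $b\ge\varepsilon n$ consecutive indices and every unit $v$ satisfy*
$$
b^{-1}\textstyle\sum_{i\in I}\|X_{iJ}^\top v\|^2\ge1/(2c_0),\qquad b^{-1}\sum_{i\in I}\|X_{iJ}^\top v\|^4\lesssim1.\tag{B.1}
$$
*In particular, $\max_i\|X_{iJ}\|_{\rm op}\lesssim n^{1/4}$.*

*Proof.* The first bound follows from Bernstein's inequality on a net of size $e^{O(d)}$. For the second, let $y_i=\|X_{iJ}^\top v\|^2$ and $M=2c_0\log(2n)$. Then
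$$
\textstyle\sum y_i^2\le\sum\min(y_i,M)^2+\big(\sum y_i1\{y_i>M\}\big)^2 .
$$
By Hoeffding's inequality, the first term exceeds $b\mathbb Ey_1^2+b$ with probability at most $e^{-2b/M^4}$. Since $\mathbb E\exp(y_i1\{y_i>M\}/2c_0)\le1+1/n$, the second exceeds $4c_0^2b$ with probability at most $e^{1-\sqrt b}$. The map $v\mapsto(\sum y_i^2)^{1/4}$ is a seminorm. A union bound over a $1/2$-net of size $5^d$ and over at most $n^2$ blocks finishes the proof. ∎

**Lemma 2.** *Put $\varphi_S=\Omega(S,\Sigma)^{-1/2}a_S$. For working covariances $S,S',\Sigma$,*
$$
\|V(S)-V(S')\|_{\rm op}+\|\Omega(S)-\Omega(S')\|+\|\Omega(S,\Sigma)-\Omega(S',\Sigma)\|\lesssim\|S-S'\|_2,
$$
$$
\|a_S-a_{S'}\|_2^2+\|\varphi_S-\varphi_{S'}\|_2^2\lesssim\|S-S'\|_2^{3/2}.
$$

*Proof.* The matrices $V$ and $\Omega$ have eigenvalues bounded away from zero and infinity. Each moment of $\|G^\top v\|$ is bounded over unit $v$. Pointwise,
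$$
\|a_S-a_{S'}\|\lesssim\|\mathbf C\{V(S)^{-1}-V(S')^{-1}\}G\|+\|\mathbf CV(S')^{-1}G\|\,\|S-S'\|.
$$
Cauchy–Schwarz gives the first claim. Hölder's inequality with exponents $4$ and $4/3$, together with boundedness of $S-S'$, gives the second. ∎

**Lemma 3.** *In (2.1), let $b\asymp n$ and condition on the observations outside $I$. Suppose $\check J=J$ and $\|\check\beta-\beta_0\|=o(n^{-1/4})$.*

*(i) Along any sequence of working covariances, fixed designs satisfying (B.1), and laws in $\mathcal E_n(c)$,*
$$
\sqrt b\,\hat\Omega^{-1/2}\mathbf C(\hat\beta-\beta_0)\xrightarrow dN(0,I_r),\qquad\|\hat\beta-\beta_0\|=O_P(\sqrt{d/n}).
$$
*(ii) For i.i.d. observations as in Theorem 1, $\hat\Omega=\Omega(S,\Sigma)+o_P(1)$ and*
$$
\sqrt b\,\mathbf C(\hat\beta-\beta_0)=b^{-1/2}\textstyle\sum_{i\in I}a_S(X_i)\epsilon_i+o_P(1).
$$

*Proof.* Put $v=\check\beta-\beta_0$. Taylor's theorem gives $\check\epsilon_i=\epsilon_i-\check G_i^\top v+O(\|X_{iJ}^\top v\|^2)$. By (B.1) and Cauchy–Schwarz,
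$$
\Big\|\hat\beta-\beta_0-\hat V^{-1}b^{-1}\textstyle\sum\check G_iS(X_i)^{-1}\epsilon_i\Big\|\lesssim\|v\|^2=o(n^{-1/2}).
$$
The linear term has second moment $O(d/n)$.

Since $b^{-1}\sum\|\hat a_i\|^4\lesssim1$, Hölder's inequality bounds $b^{-1}\sum\mathbb E\|\hat a_i\epsilon_i\|^{8/3}$. The average covariance of the $\hat a_i\epsilon_i$ is at least a constant times $\mathbf C\hat V^{-1}\mathbf C^\top$. Thus Lyapunov's theorem applies to these vectors, and the weak law applies to their outer products. Finally, $b^{-1}\sum\|\hat a_i(\check\epsilon_i-\epsilon_i)\|^2\lesssim\|v\|^2$. This proves (i).

For (ii), a second-moment bound in Frobenius norm gives $\|\hat V-V(S)\|_{\rm op}=O_P(d/\sqrt n+\|v\|)$. Hence $b^{-1}\sum\|\hat a_i-a_S(X_i)\|^2=o_P(1)$. Apply Chebyshev's inequality conditionally on the design, and then the weak law. ∎

Part (ii) of the next lemma is a form of the principle that extra observations remove posterior correlations (Montanari, 2008). Matrices are vectorized inside covariances.

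**Lemma 4.** *Assume (A4).*

*(i) If $I\subseteq I'$, then $\mathbb E\|\bar\Sigma_I-\bar\Sigma_{I'}\|_2^2=\rho_{|I|}-\rho_{|I'|}$.*

*(ii) Let $c_N(x,x')$ be the norm of the posterior cross-covariance of $\Sigma_f(x)$ and $\Sigma_f(x')$ after $N$ observations. For independent fresh $X,X'$, we have $\mathbb Ec_N(X,X')^2\lesssim\rho_N-\rho_{N+1}$.*

*(iii) Under (A5), every working covariance $S$ determined by $(X_i,\epsilon_i)_{i\le n}$ satisfies $\mathbb E\|\Omega(S,\Sigma_f)-\Omega(S,\bar\Sigma_n)\|^2\to0$.*

*Proof.* Part (i) is the Pythagorean identity for conditional expectations.

For (ii), take $X'=X_{N+1}$ and condition on $X$, $X'$ and the first $N$ observations. The cross-covariance equals that of $\Sigma_f(X)$ and $\epsilon_{N+1}\epsilon_{N+1}^\top$. By the tower property, it also equals that of $\bar\Sigma_{N+1}(X)-\bar\Sigma_N(X)$ and $\epsilon_{N+1}\epsilon_{N+1}^\top$. Apply Cauchy–Schwarz and (i).

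For (iii), the posterior mean of $\Omega(S,\Sigma_f)$ is $\Omega(S,\bar\Sigma_n)$. Its posterior variance is at most a constant times $\mathbb E_{X,X'}[\|a_S(X)\|^2\|a_S(X')\|^2c_n(X,X')]$. Apply Cauchy–Schwarz and (ii). ∎

The last lemma uses the entropy argument of Impagliazzo et al. (2014).

**Lemma 5.** *For a positive function $D$, put $q=\mathbb ED(\mathbf A)$ and $q_k=\mathbb E\{D(\mathbf A)\mid k\notin\mathbf A\}$. Then*
$$
\sum_k(q_k/q-1)^2\le\frac1{2\tau^2}\log\frac{\mathbb ED(\mathbf A)^2}{q^2}.
$$

*Proof.* Tilt the law of $\mathbf A$ by $D/q$. The probability of $k\notin\mathbf A$ changes from $\tau$ to $\tau q_k/q$. Relative entropy with respect to a product law dominates the sum of the marginal relative entropies. By Pinsker's inequality, it is therefore at least $2\tau^2\sum_k(q_k/q-1)^2$. By Jensen's inequality, it is at most $\log(\mathbb ED^2/q^2)$. ∎

## C Proofs

### C.1 Proof of Proposition 1

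Let $\dot\Gamma=g$ and $\ell(\beta)=b^{-1}\sum_{i,k}\{\Gamma(X_{ik}^\top\beta)-Y_{ik}X_{ik}^\top\beta\}$, where $X_{ik}$ is column $k$ of $X_i$. Minimize $\ell+\lambda\|\cdot\|_1$, with $\sqrt{\log(2p)/n}\ll\lambda\ll\theta_n/\sqrt d$.

Symmetrization and the sub-Gaussian maximal inequality give $\mathbb E\|\nabla\ell(\beta_0)\|_\infty\lesssim\sqrt{\log(2p)/n}$, conditionally on the design. With probability tending to one, the estimation error $v$ therefore satisfies
$$
(c_0b)^{-1}\textstyle\sum_i\|X_i^\top v\|^2\le\lambda(3\|v_J\|_1-\|v_{J^c}\|_1).
$$
We use the restricted eigenvalue theorem of Rudelson and Zhou (2013). For i.i.d. sub-Gaussian vectors $X_{i1}$ with well-conditioned second moments and $b\gg d\log p$, it gives $b^{-1}\sum(X_{i1}^\top v)^2\gtrsim\|v\|^2$ throughout the cone $\|v_{J^c}\|_1\le3\|v_J\|_1$. The failure probability is exponentially small in $b$, so the bound holds for all $\varepsilon n\le b\le n$ together.

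Thus $\|v\|\lesssim\lambda\sqrt d=o(\theta_n)$. Thresholding at $\theta_n/2$ and adding $\mathcal M$ recovers $J$. On $\mathbb R^J$ the loss is strongly convex by (B.1), so its minimizer has error $O(\|\nabla_J\ell(\beta_0)\|)=O_P(\sqrt{d/n})=o_P(n^{-1/4})$. ∎

### C.2 Proof of Theorem 1

Apply Lemma 3 to each half. By Lemma 2 and conditional Chebyshev, $a_{\hat\Sigma}$ may be replaced by $a_\Sigma$ in each expansion. Averaging the expansions and applying Lyapunov's theorem gives the first assertions.

For the learner, take a net of working covariances with radius $o(1)$ and log cardinality $o(n)$. Over this net, minimize
$$
b^{-1}\textstyle\sum_i\{\|S(X_i)\|^2-2\check\epsilon_i^\top S(X_i)\check\epsilon_i\}.
$$
Replacing residuals by errors changes the criterion by $o_P(1)$, uniformly in $S$. Truncating the errors at a large constant changes it by an arbitrarily small amount in mean, again uniformly. Hoeffding's inequality and a union bound now show that the criterion is uniformly within $o_P(1)$ of $\|S-\Sigma\|_2^2-\|\Sigma\|_2^2$. The minimizer is therefore consistent. ∎

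### C.3 Proof of Proposition 2

**Step 1: reduction to a limiting array.** Fix $K$. Take any sequence of learners and null models on designs satisfying (A3) and (B.1). By Lemma 3(i), the finite array $\{Z_k(A)\}$ is tight. In each subsequential limit, $Z_k(A)$ is standard normal and independent of
$$
\mathcal G_{-k}=\sigma\{Z_j(B):k\notin B\cup\{j\}\}.
$$
The law of $T^*$ given the array is a weakly continuous function of the array. It therefore suffices to prove that $T^*\xrightarrow dZ$ along any sequence of such limiting arrays with $K\to\infty$.

**Step 2: stability of the check.** Put $\chi=\psi(q)$, $\chi_k=\psi(q_k)$ and $x_k=q_k/q-1$, with $q_k$ as in Lemma 5. The variable $\chi_k$ is $\mathcal G_{-k}$-measurable.

We have $q\ge1/K$. Gaussian moments bound $\mathbb ED(A)^2$ by a polynomial in $K$. Lemma 5 and Jensen's inequality therefore give $\mathbb E\sum x_k^2\lesssim\tau^{-2}\log K$. Moreover,
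$$
|\chi-\chi_k|\le20|x_k|/\log K+1\{x_k<-1/2\},
$$
and the indicator is at most $4x_k^2$. Apply Cauchy–Schwarz to the first term, and Hölder's inequality with exponents $4/3$ and $4$ to the second. For any standard normal vectors $Z_k$, however dependent, this gives
$$
\mathbb E\sum_k|\chi-\chi_k|\frac{\|Z_k\|}{\sqrt K}\lesssim\frac1{\tau\sqrt{\log K}}+\Big(\frac{\log K}{\tau^2}\Big)^{3/4}K^{-1/4}\to0.\tag{C.1}
$$

**Step 3: Stein's identity.** Fix $A$ and $y\in\mathbb R^r$, and write $Z_k=Z_k(A\setminus k)$. For $k\in A$, independence gives $\mathbb E[\chi_kZ_ke^{\mathrm iy^\top T(A\setminus k)}]=0$. Sum over $k$, divide by $\sqrt\kappa$, and replace $\chi_k$ by $\chi$ using (C.1). Then substitute
$$
e^{\mathrm iy^\top T(A\setminus k)}=e^{\mathrm iy^\top T(A)}\{1-\mathrm iy^\top T_k(A)\}+O(\|y\|^2\|T_k(A)\|^2).
$$
Uniformly in $A$, we obtain
$$
\big\|\mathbb E[\chi\{T(A)-\mathrm iy\}e^{\mathrm iy^\top T(A)}]\big\|\le(\|y\|+\|y\|^2)\mathbb E[\chi D(A)]+o(1).
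$$
Averaging over $\mathbf A$ turns $\mathbb E[\chi D(A)]$ into $\mathbb E[\chi q]\le K^{-1/10}$.

The same calculation applies to $K^{-1/2}\sum Z_k(\emptyset)$ with $1-\chi$ in place of $\chi$. The $Z_k(\emptyset)$ are mutually independent, so the analogue of $D$ has mean $O(K^{-1/2})$.

Adding the two bounds shows that the characteristic function $F$ of $T^*$ satisfies $\nabla F(y)+yF(y)\to0$, locally uniformly. Integration along rays gives $F(y)\to e^{-\|y\|^2/2}$. ∎

### C.4 Proof of Theorem 2(i)

Constants here do not depend on $K$, and $o_P(1)$ refers to fixed $K$. Let $\tilde\Sigma_A$ be (3.1) computed from the true errors, with $\tilde\Sigma_\emptyset=I_l$.

**Step 1: replacing residuals by errors.** Fix $A\ne\emptyset$ and number its training observations $1,\dots,N$, starting with $I_0$. Let
$$
M_j(e)=\int\prod_{i\le j}f(e_i\mid X_i)\,d\pi_n(f).
$$
Let $\bar f_j$ and $\check f_j$ be the predictive densities computed from the first $j$ errors and residuals, respectively.

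Put $\Delta_i=\check\epsilon_i-\epsilon_i$ and $\ell_i=c_1\|\Delta_i\|(1+\|\epsilon_i\|+\|\Delta_i\|)$. By (A4), replacing $\epsilon_i$ by $\check\epsilon_i$ changes $\log f(\cdot\mid X_i)$ by at most $\ell_i$. The same holds for every mixture of such densities. Telescoping gives
$$
\sum_{j=b}^{N-1}\log\frac{\bar f_j(\epsilon_{j+1}\mid X_{j+1})}{\check f_j(\epsilon_{j+1}\mid X_{j+1})}\le\log\frac{M_N(\epsilon)M_b(\check\epsilon)}{M_N(\check\epsilon)M_b(\epsilon)}+\sum_i\ell_i\le3\sum_i\ell_i .
$$
The event $\mathcal P=\{\check J=J,\ \|\check\beta-\beta_0\|\le n^{-1/4}\}$ is determined by $I_0$ and has probability tending to one. Since $\mathbb E1_{\mathcal P}\|\Delta_i\|^2\lesssim d/\sqrt n$, we have $\mathbb E1_{\mathcal P}\sum\ell_i=o(n)$.

Given the past and $X_{j+1}$, the $j$th summand on the left has mean $\mathrm{KL}(\bar f_j\|\check f_j)$. Both densities have bounded fourth moments. By Cauchy–Schwarz, the squared distance between their second-moment matrices is at most a constant times their squared Hellinger distance, and hence their relative entropy. Thus
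$$
\sum_{j=b}^{N-1}\mathbb E1_{\mathcal P}\|\check\Sigma_{[j]}-\bar\Sigma_{[j]}\|_2^2=o(n).
$$
Each $j$ has weight at most $1/(\tau b)$ in (3.1), so $\|\hat\Sigma_A-\tilde\Sigma_A\|_2=o_P(1)$.

Lemmas 2 and 3(ii), applied conditionally on $f$, now allow us to replace the array, up to $o_P(1)$, by
$$
Z_k(A)=b^{-1/2}\sum_{i\in I_k}\varphi_{\tilde\Sigma_A}(X_i)\epsilon_i+\sqrt{b/n}\;\Omega(\tilde\Sigma_A,\Sigma_f)^{-1/2}h.\tag{C.2}
$$
By tightness and continuity, this changes the law of $T^*$ by $o(1)$. We use (C.2) from now on.

**Step 2: deleting a fold.** Let $k\in A$, $|A|\ge2$ and $j=\lfloor u|A|b\rfloor$. The sets $I_A(u)$ and $I_{A\setminus k}(u)$ each have at most $j+b$ elements, and they share at least $j$. By Lemma 4(i), their posterior means have mean squared distance at most $4(\rho_j-\rho_{j+b})$.

Each $j$ has weight at most $1/(\tau|A|b)$, and $\sum_j(\rho_j-\rho_{j+b})\le b\rho_0$. Therefore
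$$
\mathbb E\|\tilde\Sigma_A-\tilde\Sigma_{A\setminus k}\|_2^2\lesssim1/(\tau|A|).\tag{C.3}
$$
For $|A|=1$, this follows from boundedness.

**Step 3: the check is passed.** By evenness, write $\epsilon_i=\varsigma_iR_i$, where $R_i\sim f(\cdot\mid X_i)$ and the $\varsigma_i$ are independent fair signs. Let $\mathcal G=\sigma\{f,(X_i,R_i)_{i\le n}\}$.

Posterior means do not depend on the signs. Given $\mathcal G$, the entries of (C.2) belonging to different evaluation folds are therefore independent. Their conditional means are $O(K^{-1/2})$. By the weak law, their conditional covariances are $I_r+o_P(1)$, and Lyapunov's condition holds in probability.

In this step, restrict expectations to the event in $\mathcal G$ on which all these covariances are within $1/K$ of $I_r$. Its probability tends to one. On it, conditional fourth moments are bounded by Khintchine's inequality.

Fix $A$ and put $Z_k=Z_k(A\setminus k)$. Define
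$$
H_{jk}=Z_j(A\setminus j)-Z_j(A\setminus\{j,k\}),\qquad H_k=\textstyle\sum_{j\in A\setminus k}H_{jk}.
$$
Then $T_k(A)=\kappa^{-1/2}(Z_k+H_k)$, and $Z_k$ and $H_k$ are independent given $\mathcal G$. Write $\mathsf m$ for the conditional mean and ${}^\circ$ for conditional centering. With $\eta=(\tau K)^{-3/4}$, Lemma 2 and (C.3) give
$$
\textstyle\sum_j\mathbb E\|H_{jk}^\circ\|^2\lesssim K\eta,\qquad\mathbb E\|\mathsf m(H_k)\|^2\lesssim1/\tau\lesssim K\eta .
$$
In particular, $\mathbb E\|H_k\|^2\lesssim K\eta$. Decompose
$$
\sum_kZ_kH_k^\top=\sum_k\mathsf m(Z_k)H_k^\top+\sum_kZ_k^\circ\mathsf m(H_k)^\top+\sum_{j\ne k}Z_k^\circ H_{jk}^{\circ\top}.
$$
Each sum has expected norm $O(K\sqrt\eta)$. For the first, use the triangle inequality. The terms of the second are conditionally orthogonal. Terms of the third are conditionally orthogonal unless their unordered index pairs coincide.

We also have
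$$
\mathbb E\Big\|\kappa^{-1}\sum_{k\in A}Z_kZ_k^\top-I_r\Big\|\lesssim K^{-1/2}+\big||A|/\kappa-1\big|,
$$
$$
\mathbb E\,\kappa^{-3/2}\sum_{k\in A}\|Z_k\|\|Z_k+H_k\|^2\lesssim K^{-1/2}+\sqrt K\,\eta .
$$
Averaging over $\mathbf A$ yields $\mathbb Eq\lesssim\tau^{-3/4}K^{-1/4}$. By Markov's inequality,
$$
\limsup_nP\{\psi(q)<1\}\lesssim\tau^{-3/4}K^{-1/20}\to0 .
$$

**Step 4: the limit.** Given $\mathcal G$ and $\mathbf A=A$, the vector $T(A)$ is asymptotically normal with covariance $(|A|/\kappa)I_r$ and mean
$$
\sqrt{b/(n\kappa)}\,\textstyle\sum_{k\in A}\Omega(\tilde\Sigma_{A\setminus k},\Sigma_f)^{-1/2}h .
$$
As $K\to\infty$, $|\mathbf A|/K\to1$ in probability. The training sets $I_{\mathbf A\setminus k}(u)$ thus contain a fraction of the sample that tends to one, uniformly in $k$ and $u$.

By (A5), Lemma 4(i) and Lemma 2, each $\tilde\Sigma_{A\setminus k}$ in the mean may be replaced by $\bar\Sigma_n$ in the iterated limit. Lemma 4(iii) then replaces $\Omega(\bar\Sigma_n,\Sigma_f)$ by $\bar\Omega_n$. The latter is $\mathcal G$-measurable, which proves (i). ∎

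### C.5 Proof of Theorem 2(ii)

We construct a mixture of null models whose likelihood ratio to the alternative is asymptotically that of a Gaussian shift with information $\bar\delta_n$.

Fix $\gamma\in(0,1/2)$. Call a variable *negligible* if it tends to zero in probability when first $n\to\infty$ and then $\gamma\to0$. Constants do not depend on $\gamma$ unless this is indicated. All expectations are under the alternative.

**Step 1: the null mixture.** Write $\epsilon_i=\varsigma_iR_i$ as above. Draw independent $B_i\sim\text{Bernoulli}(\gamma)$. Set $\xi_i=R_i$ if $B_i=0$, and otherwise draw $\xi_i$ afresh from $f(\cdot\mid X_i)$.

Let $\Lambda=(f,(X_i,\xi_i)_{i\le n})$. Given $\Lambda$, the pairs $(B_i,R_i)$ are independent, and $B_i$ is still Bernoulli$(\gamma)$. We have $R_i=\xi_i$ when $B_i=0$, and $R_i\sim f(\cdot\mid X_i)$ when $B_i=1$.

Put $G_i=G(X_i)$, $\Sigma_i=\Sigma_f(X_i)$ and
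$$
S_i=\bar\Sigma_{[n]\setminus i}(X_i),\qquad u=V(\bar\Sigma_n)^{-1}\mathbf C^\top\bar\Omega_n^{-1}h .
$$
Let $S_i^*,u^*,\delta^*$ be $S_i,u,\bar\delta_n$ computed from $\xi$ instead of $R$. The vector $u^*$ is bounded and $\mathbf Cu^*=h$. Hence $\beta^*=\beta_0-u^*/\sqrt n$ is a null parameter in $\mathcal B_n$ for large $n$.

Let $\nu$ be the multiple of the indicator of the unit ball for which $\int ee^\top\nu(e)\,de=I_l$. The vector $Q_i=R_i\nu(R_i)/f(R_i\mid X_i)$ is bounded, and $\mathbb E(R_iQ_i^\top\mid\Lambda,B_i=1)=I_l$. With $\mu_i=g(X_i^\top\beta^*)-g(X_i^\top\beta_0)$, define
$$
w_i=\Big\{\frac{1-B_i}{1-\gamma}R_i^\top+\frac{B_i}\gamma Q_i^\top(S_i^*-\xi_i\xi_i^\top)\Big\}(S_i^*)^{-1}\mu_i,\qquad L=\prod_{i\le n}(1+\varsigma_iw_i).
$$
The two terms in braces are chosen so that
$$
\mathbb E(R_iw_i\mid\Lambda)=\{\xi_i\xi_i^\top+S_i^*-\xi_i\xi_i^\top\}(S_i^*)^{-1}\mu_i=\mu_i.\tag{C.4}
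$$

Let $\mathcal H$ be the event that the design lies in $\mathcal X_n$ and satisfies (B.1) for $I=[n]$, that $\max\|\xi_i\|\le\log^2n$, and that $n^{-1}\sum\|\xi_i\|^8$ is below a large constant. It is determined by $\Lambda$, and $P(\mathcal H)\to1$. On $\mathcal H$,
$$
\max\|\mu_i\|\lesssim n^{-1/4},\qquad \max|w_i|\lesssim\gamma^{-1}n^{-1/4}\log^4n .
$$
So for large $n$, tilting by $L$ given $\Lambda$ defines a product probability law.

By (C.4), under this law $Y_i$ has mean $g(X_i^\top\beta^*)$. Its covariance is
$$
(1-\gamma)\xi_i\xi_i^\top+\gamma\Sigma_i-\mu_i\mu_i^\top\succeq\gamma I_l/(2c_0).
$$
Tilting does not change the law of $R_i$, so the average eighth moment of the errors is bounded. This is therefore a null model with errors in $\mathcal E_n(c_\gamma)$. Validity gives, uniformly on $\mathcal H$,
$$
\mathbb E(\phi_nL\mid\Lambda)\le\alpha+o(1).\tag{C.5}
$$

**Step 2: three inner products.** Let $\mathcal O=\sigma\{(X_i,R_i)_{i\le n}\}$. Define the $\mathcal O$-measurable variables
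$$
v_i=-S_i^{-1}G_i^\top u,\qquad w_i^0=R_i^\top v_i/\sqrt n .
$$
A prime denotes a copy built from a second draw of $(f,B,\xi)$, conditionally independent given $\mathcal O$. We claim that each of
$$
\textstyle\sum w_iw_i',\qquad\sum w_iw_i^0,\qquad\sum(w_i^0)^2\tag{C.6}
$$
differs negligibly from $\bar\delta_n$. We also claim that, with probability tending to one, each is bounded in absolute value by a constant $M$ not depending on $\gamma$. We may work on (B.1), where $n^{-1}\sum\|v_i\|^4\lesssim1$.

*(a) Boundedness.* Put $U_i=\|R_i\|+\gamma^{-1}B_i(1+\|\xi_i\|^2)$, so that $\sqrt n|w_i|\lesssim U_i\|X_{iJ}^\top u^*\|$. Given $(\mathcal O,f,f')$, the products $U_iU_i'$ are independent, with means $O\{(1+\|R_i\|)^2\}$.

The matrix $n^{-1}\sum U_iU_i'X_{iJ}X_{iJ}^\top$ differs from its conditional mean by $O_P(d/\sqrt n)$ in Frobenius norm, for fixed $\gamma$. The same is true of $n^{-1}\sum(1+\|R_i\|)^2X_{iJ}X_{iJ}^\top$ and its mean given $f$, which has bounded operator norm. Hence, with probability tending to one,
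$$
\big\|n^{-1}\textstyle\sum U_iU_i'X_{iJ}X_{iJ}^\top\big\|_{\rm op}\lesssim1.\tag{C.7}
$$
Since $U_i,U_i'\ge\|R_i\|$, Cauchy–Schwarz bounds all three sums in (C.6). The same argument with $U_i^2$ gives $P(\sum w_i^2\le M_\gamma)\to1$ for a constant $M_\gamma$.

*(b) Removing the stars.* The samples $R$ and $\xi$ share all observations with $B_i=0$. Compare both posterior means with the one based on these shared observations. Lemma 4(i), (A5) and Lemma 2 show that
$$
\lim_{\gamma\to0}\limsup_n\mathbb E\{\|S_1^*-S_1\|^2+\|u^*-u\|^2+|\delta^*-\bar\delta_n|^2\}=0.\tag{C.8}
$$
Taylor's theorem gives $\|\sqrt n\mu_i+G_i^\top u^*\|\lesssim n^{-1/4}\|X_{iJ}^\top u^*\|$. By (C.7) and (C.8), replacing $\sqrt n\mu_i$ by $-G_i^\top u$ in both copies changes (C.6) negligibly.

Next replace $S_i^*$ by $S_i$. The change is at most a constant times
$$
n^{-1}\textstyle\sum U_iU_i'\|S_i^*-S_i\|\|v_i\|^2,
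$$
plus its primed counterpart. Given $(\mathcal O,f,f')$, the product $U_iU_i'$ is independent of $S_i^*$, because $S_i^*$ omits $\xi_i$. In expectation we may thus replace $U_iU_i'$ by a constant times $(1+\|R_i\|)^2$. Given $f$ and the design, $R_i$ is independent of $S_i^*-S_i$. Cauchy–Schwarz now bounds the expectation on (B.1) by a constant times $(\mathbb E\|S_1^*-S_1\|^2)^{1/2}$. The change is negligible by (C.8).

*(c) Averaging over $B$ and $\xi$.* After these replacements, the summands in (C.6) are independent given $(\mathcal O,f,f')$. The conditional variance of each sum is at most a constant, depending on $\gamma$, times
$$
n^{-2}\textstyle\sum(1+\|R_i\|)^4\|v_i\|^4=o_P(1).
$$
We may therefore replace $\sqrt n\,w_i$ by its conditional mean
$$
R_i^\top v_i+\zeta_i,\qquad\zeta_i=Q_i^\top(S_i-\Sigma_i)v_i,
$$
and likewise for the primed copy.

*(d) The terms $\zeta_i$.* For $i\ne j$, let $\langle\cdot\rangle$ integrate $f$ against the posterior that omits observations $i$ and $j$, holding all $\mathcal O$-measurable variables fixed. In Bayes' formula, the likelihood factors cancel the denominators of $Q_i$ and $Q_j$. This gives
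$$
\mathbb E(\zeta_i\zeta_j\mid\mathcal O)=\frac{\nu(R_i)\nu(R_j)\,\big\langle R_i^\top(S_i-\Sigma_i)v_i\cdot R_j^\top(S_j-\Sigma_j)v_j\big\rangle}{\langle f(R_i\mid X_i)f(R_j\mid X_j)\rangle}.
$$
The denominator is at least $c_1^{-2}$ when the numerator is nonzero. Hence $|\mathbb E(\zeta_i\zeta_j\mid\mathcal O)|\lesssim c_{ij}\|v_i\|\|v_j\|$, where
$$
c_{ij}=\|\operatorname{Cov}_{\langle\cdot\rangle}(\Sigma_i,\Sigma_j)\|+\|S_i-\langle\Sigma_i\rangle\| .
$$
These variables are bounded. Lemma 4(i) and (ii) give $\mathbb Ec_{ij}^2\lesssim\rho_{n-2}-\rho_{n-1}\to0$. Set $c_{ii}=1$.

Recall that $\zeta_i=0$ unless $\|R_i\|\le1$. Given $\mathcal O$, both $n^{-1}\sum\zeta_iR_i^\top v_i$ and $n^{-1}\sum\zeta_i\zeta_i'$ thus have second moment at most a constant times
$$
n^{-2}\sum_{i,j}c_{ij}\|v_i\|^2\|v_j\|^2\le\Big(n^{-2}\sum_{i,j}c_{ij}^2\Big)^{1/2}n^{-1}\sum_i\|v_i\|^4=o_P(1).
$$
All three sums in (C.6) therefore differ negligibly from $n^{-1}\sum(R_i^\top v_i)^2$.

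*(e) The common value.* Split $[n]$ into $\lceil1/\gamma\rceil$ nearly equal blocks. Within a block $I$, put $S=\bar\Sigma_{[n]\setminus I}$. First replace $S_i$ by $S(X_i)$, and then replace $u$ by $V(S)^{-1}\mathbf C^\top\Omega(S)^{-1}h$.

Both replacements have mean squared size $O(\rho_{n-|I|}-\rho_n)$. The estimates in (b), with (C.7) applied within each block, show that their total effect is negligible.

Given $f$ and the other blocks, the new summands in $I$ are i.i.d. with bounded variance. Their average is
$$
h^\top\Omega(S)^{-1}\Omega(S,\Sigma_f)\Omega(S)^{-1}h+o_P(1).
$$
By Lemmas 2 and 4, the main term has expected distance $O\{(\rho_{n-|I|}-\rho_n)^{1/2}\}+o(1)$ from $\bar\delta_n$. Averaging over blocks and using (A5) proves the claim.

**Step 3: comparison of likelihood ratios.** We use the second-moment method for mixtures; see Ingster and Suslina (2003). Put $\lambda(\delta)=\exp(z_\alpha\sqrt\delta-\delta/2)$, $L_0=\prod(1+\varsigma_iw_i^0)$ and
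$$
\omega=\lambda(\delta^*)1\{\mathcal H,\ \textstyle\sum w_i^2\le M_\gamma\},\qquad\omega_0=\lambda(\bar\delta_n)1\{\sum(w_i^0)^2\le M,\ \max|w_i^0|\le n^{-1/5}\}.
$$
Both indicators equal one with probability tending to one. Let $\Xi=\mathbb E(\omega L\mid\mathcal O,\varsigma)-\omega_0L_0$. Averaging over the signs gives
$$
\mathbb E\Xi^2=\mathbb E\Big[\omega\omega'\prod(1+w_iw_i')-2\omega\omega_0\prod(1+w_iw_i^0)+\omega_0^2\prod\{1+(w_i^0)^2\}\Big].
$$
On the indicated events, the logarithm of each product is the corresponding sum in (C.6) plus $o(1)$. By Step 2 and (C.8), each weighted product differs negligibly from $\lambda(\bar\delta_n)^2e^{\bar\delta_n}$.

Each weighted product is always bounded by a constant depending on $\gamma$. With probability tending to one, it is bounded by a constant that does not depend on $\gamma$. Consequently, $\lim_{\gamma\to0}\limsup_n\mathbb E\Xi^2=0$.

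The test is a function of $(\mathcal O,\varsigma)$, and $\delta^*$ has the same law as $\bar\delta_n$. By (C.5),
$$
\mathbb E(\phi_n\omega_0L_0)\le\alpha\,\mathbb E\lambda(\bar\delta_n)+(\mathbb E\Xi^2)^{1/2}+o(1).
$$
The difference $\sum(w_i^0)^2-\bar\delta_n$ is negligible and does not depend on $\gamma$, so it is $o_P(1)$. Given $\mathcal O$, Lindeberg's theorem thus approximates the law of $\log L_0$ by $N(-\bar\delta_n/2,\bar\delta_n)$. A Gaussian integration gives
$$
\mathbb E(1-\omega_0L_0)_+=\mathbb E\{\Phi(\bar\delta_n^{1/2}-z_\alpha)-\alpha\lambda(\bar\delta_n)\}+o(1).
$$
Since $\phi_n\le\phi_n\omega_0L_0+(1-\omega_0L_0)_+$, adding the last two displays and letting $\gamma\to0$ proves (4.1). ∎

### C.6 Proof of Theorem 3

We use the classical separation argument for complete classes (Wald, 1950). Let $\mathcal W_n$ contain the one-sided tests from Algorithm 1 with any learner, $(1-\varepsilon)n\le N\le n$ and $K_0\le K\le K_n$.

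The proof of Proposition 2 applies along arbitrary sequences of such $N$. Choose $K_0$ large and $K_n\to\infty$ slowly. Then the members of $\mathcal W_n$ are uniformly valid at level $\alpha+\varepsilon$ on common sets of designs. So are their mixtures.

Suppose the power assertion fails along a subsequence. The convex hull of the power vectors of $\mathcal W_n$ in $\mathbb R^{\mathcal F_n}$ then misses the orthant $\{y:y_f\ge\mathbb E_f\phi_n-\varepsilon\text{ for all }f\}$. A separating hyperplane gives a prior $\pi_n$ on $\mathcal F_n$ under which every member of $\mathcal W_n$ has average power at most $\mathbb E\phi_n-\varepsilon$.

By Helly's theorem, the functions $y\mapsto\rho_{\lfloor yn\rfloor}$ converge along a further subsequence. Choose a continuity point $y\in(1-\varepsilon,1)$ of the limit. At sample size $N=\lfloor yn\rfloor$, (A5) holds, and $\phi_n$ is a valid test based on the first $N$ observations.

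Apply both parts of Theorem 2 at this sample size. For a large fixed $K\ge K_0$, a member of $\mathcal W_n$ eventually has average power at least $\mathbb E\phi_n-\varepsilon/2$. This is a contradiction. ∎

### C.7 Details of the examples

*Example 1.* This is the usual random-coding calculation. Let $f_0$ be the marginal error density, and put $L_j=\prod_{i\le N}f(\epsilon_i\mid X_{ij})/f_0(\epsilon_i)$, where $f(\cdot\mid x)$ is the $N(0,1+ax)$ density. The posterior probabilities are $P_j=L_j/\sum_kL_k$. Hence $\bar\Sigma_N(x)=1+a\sum P_jx_j$. Since $\mathbb E\sum P_j^2=\mathbb EP_{j^*}$,
$$
\rho_N=(a^2/3)(1-\mathbb EP_{j^*}).
$$
The weak law gives $\log L_{j^*}=N\mathcal I(a)+o_P(N)$. Every other $L_j$ has mean one, so their sum is $O_P(p)$. Below the threshold, it follows that $P_{j^*}\to1$ in probability at $N=\lfloor(1-\gamma)n\rfloor$, for small $\gamma$.

The average $p^{-1}\sum L_j$ is the density of the data relative to the law with errors independent of the covariates. It is therefore below any $\varepsilon$ with probability at most $\varepsilon$. Above the threshold, it follows that $P_{j^*}\to0$ in probability at $N=n+1$.

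In both cases (A5) holds by monotonicity of $\rho_N$, and Lemma 2 gives the stated limit.

*Example 2.* The posterior factorizes over groups. At sample size $\lfloor yn\rfloor$, the empirical law of the group sizes converges to Poisson$(y\mu)$. Thus $\rho_{\lfloor yn\rfloor}$ has a limit that is continuous in $y$, which gives (A5). The weak law across groups gives the limit of $\bar\delta_n$.

Each additional observation changes the posterior mean of $\sigma^2$ with positive probability. Strict convexity of $1/x$ then gives the strict inequalities and the monotonicity in $\mu$. ∎
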